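# Training an Unscaled Deep ResNet Is Easy If Its Normalization Subtracts the Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing proofs that gradient descent trains a randomly initialized ReLU residual network (ResNet) at a depth-independent rate multiply each residual branch by a factor $\tau$ that vanishes with the depth $L$. Practical networks take $\tau=1$ and normalize instead. We study the ResNet with layer normalization in the branch and ReLU after the addition. We prove that gradient descent converges linearly to zero loss for every $\tau\in[L^{-1/2},1]$, at a rate independent of $L$ and a width polylogarithmic in $L$. This holds although the gradients explode polynomially, with an exponent that we determine exactly from the arcsine law. We also identify the part of normalization that is responsible. If the normalization subtracts a fraction $\alpha$ of the mean, there is a sharp transition at $\alpha_*=1-\sqrt{1-\pi/4}$. Below it, and in particular for RMSNorm, gradient descent with a stable learning rate needs $L^{\Omega(1)}$ iterations to fit two points when $\tau=1$ and the width is $L^{\Omega(1)}$.

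## 1 Introduction

Gradient descent provably finds a global minimum of the training loss of a sufficiently wide deep network [Allen-Zhu et al., 2019, Du et al., 2019]. In these results the width and the number of iterations grow at least polynomially with the depth $L$. Yet ResNets with a thousand layers are trained at modest width [He et al., 2016].

Zhang et al. [2019] addressed this gap for the block $h_l=\phi(h_{l-1}+\tau W_lh_{l-1})$ of width $m$. For $\tau=O(1/(L\log m))$ they obtained a depth-independent rate, and the depth enters their width requirement only through $m\ge L$. The journal version [Zhang et al., 2022] reaches $\tau=O(1/(\sqrt L\log m))$, at a width of order $L^7$.

In practice the branch is usually normalized and not scaled, and both papers close by asking what happens to the constraint on $\tau$ under normalization. Their method does not extend directly. It needs bounded Jacobians between layers, whereas the Jacobians of a normalized ResNet grow as a power of the depth. We therefore ask:

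*"Can normalization replace the small factor $\tau$ in a convergence theorem, and which part of normalization does the work?"*

We answer this for normalization across neurons. Our contributions are as follows.

- With layer normalization, no small $\tau$ is needed. Gradient descent converges at a depth-independent rate, at a width polylogarithmic in $L$.
- We determine the gradient norm of every layer up to a constant factor. For layer normalization, the resulting learning rate scales as $(\tau^2L)^{-0.62\ldots}$.
- Dividing by the norm is not enough. If less than a fraction $\alpha_*\approx0.537$ of the mean is subtracted, the network forgets its input and gradient descent provably slows down with depth.

The main technical difficulty is that training switches ReLU gates in a way that depends on all the weights. Adding up the effects layer by layer loses powers of $L$. We show that, up to a small error, the Jacobian depends on the gates only through polylogarithmically many bits per neuron. A union bound over these bits is affordable at polylogarithmic width.

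### 1.1 Related works

Other convergence results with weak dependence on depth also scale down the branch [Frei et al., 2019, Cont et al., 2022]. So do recent large-depth limits of the training dynamics [Chaintron et al., 2026]. Dukler et al. [2020] prove convergence with weight normalization for two-layer networks. We know of no earlier guarantee of a depth-independent rate at polylogarithmic width for an unscaled ReLU ResNet with Gaussian branches.

Normalized networks are better understood at initialization. De and Smith [2020] show that normalization shrinks branch $l$ by about $\sqrt l$ relative to the skip path. Yang et al. [2019] show that batch normalization causes exploding gradients. Doshi et al. [2023] derive power laws for Jacobians of infinitely wide layer-normalized ResNets. Their skip path has no gate, so their recursion lacks the memory that produces the arcsine law here. At infinite width, Xiao et al. [2020] relate order and chaos to the conditioning of the tangent kernel, and Jacot et al. [2019] observe that normalization can move a feedforward network towards chaos. Our transition is of this kind, proved at finite width and for the training trajectory.

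We borrow several tools. The forward recursion is that of Lindley [1952], and Zhang and Schaeffer [2018] interpret the outer ReLU as a constraint to the orthant. Splitting coordinates to bound a spectral norm is taken from Allen-Zhu et al. [2019]. The Hermite argument follows Oymak and Soltanolkotabi [2020]. Our pathwise estimates combine the integral of Young [1936] with the Rademacher–Menshov decomposition. Gassiat and Suciu [2024] use pathwise methods for a related gradient flow with smooth vector fields.

### 1.2 Paper Organization

Section 2 defines the model. Section 3 states the results and the proof roadmap. Section 4 and the appendices contain the proofs, and Section 5 concludes.

## 2 Model and Notations

Let $\phi(\cdot)=\max\{0,\cdot\}$. For $\alpha\in[0,1]$ and $h\in\mathbb R^m$, put
$$N(h)=\frac{\Pi h}{\|\Pi h\|},\qquad \Pi=I-\frac{\alpha}{m}\mathbf 1\mathbf 1^T .$$
The case $\alpha=1$ is layer normalization [Ba et al., 2016] and $\alpha=0$ is RMSNorm [Zhang and Sennrich, 2019], both without trainable gain or bias. The customary factor $\sqrt m$ is absorbed into the scale of $h$. If $\Pi h=0$, let $N(h)$ be a fixed unit vector. The network is:

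- Input layer: $h_0=\phi(Ax)$;
- $L$ residual layers: $h_l=\phi\big(h_{l-1}+\tau W_lN(h_{l-1})\big)$, where $L^{-1/2}\le\tau\le1$;
- Output layer: $f(x)=BN(h_L)\in\mathbb R^d$.

This is the model of Zhang et al. [2019] with normalization added and the fully connected top layer removed, so the residual layers must do all the fitting. All entries are initialized independently: those of $A$ and $W_l$ from $\mathcal N(0,1/m)$, and those of $B$ from $\mathcal N(0,1)$.

**Assumption 1.** The data satisfy $\|x_i\|=1$, $\|y_i^*\|\le1$, and $\|x_i\pm x_j\|\ge\delta$ for $i\ne j$, where $0<\delta\le1$.

We train $W=(W_1,\dots,W_L)$ on $F(W)=\frac12\sum_{i=1}^n\|f(x_i)-y_i^*\|^2$ by $W^{(j+1)}=W^{(j)}-\eta\nabla F(W^{(j)})$. Gradients are computed by back-propagation with $\phi'(0)=0$. We write $\|W\|_F^2=\sum_l\|W_l\|_F^2$. Let $J(W)$ be the Jacobian of all $nd$ outputs, and let $K=J(W^{(0)})J(W^{(0)})^T$.

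Define the exponent $\gamma=\gamma(\alpha)>0$ by
$$\int_0^1\frac2\pi\arcsin(\sqrt u)\,u^{\gamma-1}\,du=\nu,\qquad \nu:=1-\frac2\pi(2\alpha-\alpha^2).\tag{1}$$
The left side decreases from $2\log2$ to $0$ and equals $1/2$ at $\gamma=1$. Hence $\gamma$ is well defined, and
$$\gamma>1\iff\nu<\tfrac12\iff\alpha>\alpha_*:=1-\sqrt{1-\pi/4}.$$
Numerically, $\gamma(1)\approx1.62$ and $\gamma(0)\approx0.21$. Throughout,
$$t_l=1+\tau^2l,\qquad T=t_L,\qquad \Gamma=\max\{1,T^{\gamma-1}\},\qquad \Lambda=2+\log L .$$
The positive constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend at most on $\alpha$ and may change between occurrences. For matrices, $\|\cdot\|$ is the spectral norm.

## 3 Main Result

**Theorem 1.** *Let $\alpha>\alpha_*$ and let Assumption 1 hold. Put*
$$\lambda=\frac{\delta^3}{\log^{3/2}(2n)},\qquad \rho=\frac\lambda n\max\Big\{\tau^2,\frac\lambda n\Big\}.$$
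*If $m\ge(nd\Lambda/\delta)^C$, then with probability $1-\exp(-\Omega(\log^2m))$, gradient descent with $\eta=c/(nmT^{\gamma-1})$ satisfies*
$$F(W^{(j)})\le(1-c\rho)^jF(W^{(0)})\quad\text{for all }j.$$
*For $\alpha=\alpha_*$ the same holds with $\eta$ and $\rho$ divided by $\log T$.*

**Remark 1.** For layer normalization with $\tau=1$, reducing the loss by a factor $\epsilon$ takes $O(n\delta^{-3}\log^{3/2}(2n)\log(1/\epsilon))$ iterations at every depth.

**Remark 2.** The dependence of $\eta$ on depth is forced by linear stability. Theorem 3 below gives $\|K\|\gtrsim mT^{\gamma-1}$, and the linearized iteration is unstable for $\eta>2/\|K\|$. What the choice $\tau=L^{-1/2}$ buys in a layer-normalized ResNet is thus a depth-independent learning rate.

The threshold $\alpha_*$ cannot be lowered.

**Theorem 2.** *Let $\alpha<\alpha_*$ and $d=1$. Let the data be two orthonormal inputs with labels $1$ and $-1$. If $m\ge\Lambda^C$, then with probability at least $0.99$:*

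*(a) Every $W$ with $\|W-W^{(0)}\|_F\le\Lambda^{-C}$ satisfies $|f(x_1)-f(x_2)|\le\Lambda^C\sqrt{mT^{\gamma-1}}$.*

*(b) For every $\eta\le1.9/\|K\|$, gradient descent has $F(W^{(j)})\ge1/2$ whenever $1\le j\le c\min\{m,T\}^c/\Lambda$.*

For RMSNorm with $\tau=1$, part (a) says that no point of this ball fits the data unless $m\ge L^{0.79\ldots}/\operatorname{polylog}L$. Part (b) says that more width does not restore a depth-independent rate.

### 3.1 Proof's High-level Idea

The following heuristic explains (1). The branch input has unit norm, so at initialization each neuron performs a Gaussian random walk reflected at zero, with clock $t_l$. A perturbation stored in a neuron is erased when that neuron hits zero. By the arcsine law, it survives from time $s$ to time $t$ with probability $\frac2\pi\arcsin\sqrt{s/t}$. Meanwhile the branches copy the perturbation to other neurons, with gain $1/\|\Pi h\|^2\approx1/(\nu s)$. Its squared norm $q$ should therefore satisfy
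$$q(t)\approx\int_0^t\frac2\pi\arcsin\sqrt{s/t}\;\frac{q(s)}{\nu s}\,ds,$$
which is solved by $q(t)=t^\gamma$. The signal has squared norm about $t$. So differences between inputs fade when $\gamma<1$ and are amplified when $\gamma>1$.

Amplification makes the hidden layers $\sqrt\Gamma$ times more sensitive to the weights. It also shortens the distance that the weights must travel by the same factor. To use this cancellation, every estimate must have exactly the right power of $T$.

### 3.2 Proof Roadmap

We first bound the gradient from above and below at initialization.

**Theorem 3.** *Fix a unit input $x$, and let $m\ge(d\Lambda)^C$. With probability at least $1-e^{-\sqrt m}$, for all $l\in[L]$ and all unit $e\in\mathbb R^d$,*
$$\|\nabla_{W_l}e^Tf(x;W^{(0)})\|_F^2\asymp\tau^2m\,T^{\gamma-1}t_l^{-\gamma}.$$

We then show that the gradient is stable on a ball of the matching radius.

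**Theorem 4.** *Fix unit vectors $x$ and $e$. Let $0<\varepsilon\le1/2$ and $m\ge(\Lambda/\varepsilon)^C$. With probability at least $1-e^{-\sqrt m}$, every $W$ with $\|W-W^{(0)}\|_F\le(\varepsilon/\Lambda)^C/\sqrt\Gamma$ satisfies*
$$\|\nabla e^Tf(x;W)-\nabla e^Tf(x;W^{(0)})\|_F\le\varepsilon\sqrt{m\Gamma}.$$

**Outline Proof of Theorem 1.** The early layers carry a fixed share of the gradient, and their inputs are still well separated. So Theorem 3 places the spectrum of $K$ between $c\rho nm\Gamma$ and $Cnm\Gamma$. Gradient descent then travels a distance of order $1/\sqrt{m\Gamma}$, up to data-dependent and logarithmic factors. This lies inside the ball of Theorem 4 under a condition on $m$ in which $\Gamma$ cancels. Appendix B gives the details.

## 4 Proofs of Theorems and Critical Lemmas

In this section the unit vectors $x$ and $e$ are fixed, and $W_l,h_l$ denote values at initialization. We start with a concentration bound.

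**Lemma 1.** *Let $\zeta_i\sim\mathcal N(0,I_m/m)$ be adapted to a filtration and independent of the past. Let $a_i$ be predictable scalars, let $\Sigma_i$ be fixed matrices with $\|\Sigma_i\|\le1$, and let $v$ be fixed with $\|v\|^2\le V$. For $\varepsilon\le1$, outside an event of probability $2e^{-c\varepsilon^2m}$, the inequality $\sum a_i^2\le V$ implies*
$$\Big|\,\big\|v+\sum a_i\Sigma_i\zeta_i\big\|^2-\|v\|^2-\sum a_i^2\|\Sigma_i\|_F^2/m\,\Big|\le\varepsilon V .$$

*Proof.* Let $X_i$ be the partial sums, with $X_0=v$. Set $a_i=0$ from the first index at which $\sum_{j\le i}a_j^2>V$ or $\|X_{i-1}\|^2>3V$. The expression to be bounded is a martingale with increments
$$2a_i\langle X_{i-1},\Sigma_i\zeta_i\rangle+a_i^2\big(\|\Sigma_i\zeta_i\|^2-\|\Sigma_i\|_F^2/m\big).$$
Their conditional moment generating functions are at most $\exp(Cs^2a_i^2V/m)$ for $|s|\le cm/V$. The maximal inequality with $s=c\varepsilon m/V$ bounds the martingale by $\varepsilon V$ at all times, with the stated probability. On that event $\|X_i\|^2\le3V$, so the second stopping rule is never used. ∎

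### 4.1 Critical Lemmas at Initialization

Put $\xi_0=Ax$, $\xi_l=W_lN(h_{l-1})$ and $P_l=I-N(h_l)N(h_l)^T$. By rotation invariance we may generate the weights successively as
$$W_l=\xi_lN(h_{l-1})^T+G_lP_{l-1},$$
where all entries of all $\xi_l$ and $G_l$ are independent $\mathcal N(0,1/m)$. Since $\nabla N(h_l)=P_l\Pi/\|\Pi h_l\|$,
$$h_l=\phi(h_{l-1}+\tau\xi_l),\qquad Z_l:=\tau W_l\nabla N(h_{l-1})=\frac{\tau\,G_lP_{l-1}\Pi}{\|\Pi h_{l-1}\|}.\tag{2}$$
Thus the neurons are independent, and the $G_l$ are independent of $\mathcal F:=\sigma(\xi_0,\dots,\xi_L,B)$.

Let $H_l$ be one coordinate of $\sqrt m\,h_l$, continued to all $l\ge0$. Let $S_l$ be the standard Gaussian walk that drives it, with $S_0=0$. A neuron is *closed* at layer $l$ if its pre-activation is at most zero, and *open* otherwise. Let $p_{a,l}$ be the probability of being open at all of the layers $a,\dots,l$, and let $s_l^2=\mathbb E(H_l-\alpha\mathbb EH_l)^2$.

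The *margin* on an interval $I=(j,j+r]$ is $\min_{l\in I}\{H_j+\tau(S_l-S_j)\}$. The neuron closes somewhere in $I$ if and only if its margin is at most zero.

**Lemma 2.**

*(a) Given $H_j$, the margin on $I$ lies in any given interval of length $z\tau\sqrt r$ with probability $O(\sqrt z)$.*

*(b) Among $M$ consecutive intervals whose lengths agree within a factor two, the expected number in which the neuron closes is $O(\sqrt M)$.*

*(c) We have $p_{a,l}\gtrsim t_l^{-1/2}$ and $s_l^2\asymp t_l$. Moreover,*
$$p_{a,l}=\tfrac2\pi\arcsin\sqrt{t_a/t_l}+O(t_l^{-1/4}),\qquad s_l^2=\nu t_l\big(1+O(t_l^{-1/4})\big).$$

*Proof.* We use Sparre Andersen's theorem [Feller, 1971, XII.8]: the minimum of $S_0,\dots,S_l$ is attained at $i$ with probability $q_iq_{l-i}$, where $q_i=\binom{2i}i4^{-i}$. Here $q_i=(\pi i)^{-1/2}(1+O(1/i))$ for $i\ge1$.

(a) We may assume $z\le1/4$. Let $r_0=\lceil zr\rceil$. The minimum is attained in the first $r_0-1$ steps with probability $O(\sqrt z)$. The minimum over steps $r_0,\dots,r$ is an $\mathcal N(0,\tau^2r_0)$ variable plus an independent variable. It therefore lies in the given interval with probability at most $z\sqrt{r/r_0}\le\sqrt z$.

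(b) By monotonicity, assume that the walk starts from zero at time $0$. Its last closing time up to $l$ is then the position of the minimum of $S_0,\dots,S_l$. So it closes in $(j,l]$ with probability
$$\sum_{j<i\le l}q_iq_{l-i}\lesssim\sqrt{(l-j)/(j+1)}.$$
The probability for the $i$-th interval is thus $O(i^{-1/2})$. Sum over $i$.

(c) Let $H^\circ$ be the reflected walk started from zero. Then $0\le H_l-H^\circ_l\le H_0$, and the two agree once $H$ has closed. For $t_l\ge2$, part (a) bounds the probability that $H$ has not closed by layer $l$ by
$$q_l+C\,\mathbb E\sqrt{H_0/(\tau\sqrt l)}\lesssim t_l^{-1/4}.$$
Also $\sum_{i<a}q_iq_{l-i}=\frac2\pi\arcsin\sqrt{a/l}+O(l^{-1/2})$ and $|a/l-t_a/t_l|\le1/t_l$. This gives the formula for $p_{a,l}$, which is trivial for $t_l<2$.

Next, $H_l^\circ$ has the law of $\tau\max_{i\le l}S_i$. Embed $S$ in a Brownian motion. The discrete and continuous maxima differ by $O(\sqrt{\log2l})$ in $L^2$. Hence $H_l$ can be coupled with $\sqrt{t_l}\,|\mathcal N(0,1)|$ within $L^2$ distance $O(t_l^{1/4})$. This gives the formula for $s_l^2$.

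Finally, with probability $\gtrsim t_l^{-1/2}$, we have $H_0\ge1$ and the Brownian motion stays above $-1/\tau$ until time $l$. Then the neuron never closes, which gives the lower bound on $p_{a,l}$. On this event the derivative of $H_l$ in its initial Gaussian variable is one, and that derivative is always nonnegative. Gaussian integration by parts and Cauchy–Schwarz give $s_l^2\ge\operatorname{Var}H_l\gtrsim1/t_l$. Together with the asymptotic formula, this yields $s_l^2\asymp t_l$. ∎

The backward pass is governed by the kernel
$$\kappa(a,l)=\tau^2p_{a,l-1}\,s_{l-1}^{-2}\,(t_a/t_l)^\gamma,\qquad l>a\ge1 .$$
We call each set $\{a:2^j\le t_a<2^{j+1}\}$ a *range*. Only $O(\Lambda)$ ranges meet $[L]$.

**Lemma 3.** *Let $z_a\ge0$ satisfy $z_a=g_a+\sum_{l=a+1}^b\kappa(a,l)z_l$ on an interval of indices ending at $b\le L$.*

*(a) We have $\max z_a\lesssim\sum_{\mathrm{ranges}}\max_{a\in\mathrm{range}}(g_a)_+$.*

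*(b) Suppose $g_a=p_{a,b}(t_a/t_b)^\gamma+O(\varepsilon)$, with $\varepsilon\Lambda$ sufficiently small. Then $z_a\asymp1$.*

*Proof.* By Lemma 2(c), a Riemann sum and (1), the total mass $\kappa_a=\sum_{l>a}\kappa(a,l)$ satisfies
$$\kappa_a=\frac1\nu\int_{t_a}^\infty\frac2\pi\arcsin\sqrt{\frac{t_a}t}\,\Big(\frac{t_a}t\Big)^\gamma\frac{dt}t+O(t_a^{-1/4})=1+O(t_a^{-1/4}).$$
Let $t_*$ be a large constant. For $t_a\ge t_*$, run the Markov chain with transitions $\kappa(a,l)/\kappa_a$ from $a$ until it exceeds $b$. By the same computation, each step at least doubles $t$ with probability bounded below. So the chain visits each range $O(1)$ times in expectation. With $z^*=\max\{z_l:t_l\ge t_*\}$, iterating the equation gives
$$z_a=\mathbb E\sum_{l\le b\text{ visited}}g_l+O(t_*^{-1/4}z^*).\tag{3}$$
Absorbing the last term proves (a) for $t_a\ge t_*$. There are at most $t_*/\tau^2$ other indices, and they satisfy $\kappa(a,l)\lesssim\tau^2$ and $\kappa_a\lesssim1$. Gronwall's inequality extends the bound to them.

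In (b), the upper bound follows from (a). Since $p_{a,l}$ decreases in $l$, the chain jumps from $a$ beyond $b$ with probability $O(p_{a,b}(t_a/t_b)^\gamma)$. It makes such a jump exactly once, so the expectation in (3) is at least $c-C\varepsilon\Lambda$. Taking $t_*$ large gives $z_a\gtrsim1$ for $t_a\ge t_*$.

For $t_a<t_*$ we use $p_{a,l}\gtrsim t_l^{-1/2}$. If $t_b\ge4t_*$, the terms with $t_*\le t_l\le4t_*$ contribute a positive constant to $z_a$. Otherwise $g_a$ itself does. ∎

Let $D_l$ be the diagonal indicator matrix of the open neurons, and put $E_{a,l}=D_a\cdots D_l$. Let $u=\nabla N(h_L)^TB^Te$ and $\hat u=u/\|u\|$. Take $\varepsilon_1\le c/\Lambda$ and $m\ge\varepsilon_1^{-C}$. With probability at least $1-e^{-c\varepsilon_1^2m}$, the following hold for all indices and all sets $S$ of at most $\varepsilon_1m$ neurons:
$$\begin{gathered}\|h_l\|^2\lesssim t_l,\qquad \|h_l-h_0\|\lesssim\tau\sqrt l,\\ \|\Pi h_l\|^2=(1+O(\varepsilon_1))s_l^2,\qquad \tfrac1m\operatorname{tr}E_{a,l}=p_{a,l}+O(\varepsilon_1),\end{gathered}\tag{4}$$
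$$\begin{gathered}\|B^Te\|^2\lesssim m,\qquad\|u\|^2\asymp m/T,\\ \|E_{a,L}\hat u\|^2=p_{a,L}+O(\varepsilon_1),\qquad\|\hat u_S\|^2\lesssim\sqrt{\varepsilon_1}.\end{gathered}\tag{5}$$
Indeed, (4) is Bernstein's inequality over independent neurons, since $|H_l-H_0|\le2\tau\max_{i\le l}|S_i|$ is sub-Gaussian. For (5), $B^Te$ is a standard Gaussian vector independent of the forward pass, and $\Pi P_L-I$ has rank at most two. So $\hat u$ is within $O(\varepsilon_1)$ of $B^Te/\sqrt m$. Chi-square tails and a union bound over $S$ then give (5).

A *pattern* is a sequence $\tilde D=(\tilde D_l)$ of diagonal $0/1$ matrices. It defines the linear maps $\tilde{\mathcal J}_{a,b}(v,w)=v_b$, where
$$v_a=v,\qquad v_l=\tilde D_l(v_{l-1}+Z_lv_{l-1}+w_l).\tag{6}$$
Their operator norms are taken with respect to the input norm
$$\|(v,w)\|^2=t_a^{-\gamma}\|v\|^2+\sum_{a<l\le b}\tau^{-2}t_l^{1-\gamma}\|w_l\|^2 .$$
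We write $\mathcal J_{a,b}$ for the maps of the true pattern $D$.

**Lemma 4.** *Condition on $\mathcal F$ and assume (4) and (5). Fix a pattern $\tilde D$ that agrees with $D$ outside a set $S$ of at most $\varepsilon_1m$ neurons. With probability at least $1-e^{-c\varepsilon_1^2m}$, for all indices:*

*(a) $\|\tilde{\mathcal J}_{a,b}\|\lesssim\varepsilon_1^{-1}\sqrt\Lambda\,t_b^{\gamma/2}$.*

*(b) $\|\hat u^T(\tilde{\mathcal J}_{a,L}-\mathcal J_{a,L})\|\lesssim\Lambda\varepsilon_1^{1/4}T^{\gamma/2}$.*

*(c) The vectors $y_L=D_L\hat u$ and $y_{l-1}=D_{l-1}(I+Z_l)^Ty_l$ satisfy $\|y_l\|^2\asymp(T/t_l)^\gamma$.*

*Proof.* Fix $b$ and a unit vector $u_0$. Put $\tilde y_b=\tilde D_bu_0$ and $\tilde y_{l-1}=\tilde D_{l-1}(I+Z_l)^T\tilde y_l$. Unrolling gives
$$\tilde y_a=\tilde E_{a,b}u_0+\sum_{l=a+1}^b\tilde E_{a,l-1}Z_l^T\tilde y_l .\tag{7}$$
The vector $\tilde y_l$ depends only on $G_{l+1},\dots,G_b$. By (2), the sum, read backwards, has the form of Lemma 1 with
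$$a_l=\tau\|\tilde y_l\|/\|\Pi h_{l-1}\|,\qquad\Sigma_l=\tilde E_{a,l-1}\Pi P_{l-1}.$$
The contraction $\Pi P_{l-1}$ is the identity on a subspace of codimension two. Hence $\|\Sigma_l\|_F^2/m=p_{a,l-1}+O(\varepsilon_1)$.

Let $z_a=(t_a/t_b)^\gamma\|\tilde y_a\|^2$, and let $K_0$ be a large constant. If $z_l\le K_0$ for all $l>a$, then $\sum a_l^2\le V:=CK_0(t_b/t_a)^\gamma$. Outside the exceptional events of Lemma 1, one for each $a$, we obtain
$$z_a=(t_a/t_b)^\gamma\|\tilde E_{a,b}u_0\|^2+\sum_{l=a+1}^b\kappa(a,l)z_l+O(K_0\varepsilon_1).\tag{8}$$
Lemma 3(a) gives $z_a\le C(1+K_0\varepsilon_1\Lambda)\le K_0$. By downward induction, this bound and (8) hold for all $a$. For the true pattern with $b=L$ and $u_0=\hat u$, equations (5) and (8) and Lemma 3(b) prove (c).

For (a), split the coordinates into $O(\varepsilon_1^{-2})$ groups of size at most $c'\varepsilon_1^2m$, with $c'$ small. Take a union bound over a $1/2$-net of the unit sphere of each group. By linearity and Cauchy–Schwarz, $\|\tilde y_l\|\lesssim\varepsilon_1^{-1}(t_b/t_l)^{\gamma/2}$ for all unit $u_0$ simultaneously. We may also assume $\|G_l\|\lesssim1$, so that $\|Z_l\|\lesssim1$. Since $\sum_l\tau^2/t_l\lesssim\Lambda$,
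$$\begin{aligned}\langle u_0,\tilde{\mathcal J}_{a,b}(v,w)\rangle&=\langle\tilde y_{a+1},(I+Z_{a+1})v\rangle+\sum_{l=a+1}^b\langle\tilde y_l,w_l\rangle\\&\lesssim\sqrt\Lambda\,\|(v,w)\|\max_lt_l^{\gamma/2}\|\tilde y_l\|.\end{aligned}\tag{9}$$
This proves (a).

For (b), take $b=L$ and $u_0=\hat u$, and put $\bar y_l=\tilde y_l-y_l$. Apply Lemma 1 to the restriction of (7) to $S$, for both patterns. With (5), this gives $\|(\bar y_a)_S\|^2\lesssim\sqrt{\varepsilon_1}(T/t_a)^\gamma$. Outside $S$, the vector $\bar y_a$ agrees with $\sum_{l>a}E_{a,l-1}Z_l^T\bar y_l$, to which Lemma 1 also applies with $V\asymp(T/t_a)^\gamma$. So $\bar z_a=(t_a/T)^\gamma\|\bar y_a\|^2$ satisfies
$$\bar z_a\le C\sqrt{\varepsilon_1}+\sum_{l=a+1}^L\kappa(a,l)\bar z_l .$$
Lemma 3(a) gives $\bar z_a\lesssim\Lambda\sqrt{\varepsilon_1}$. Now apply (9) to the difference. ∎

### 4.2 Critical Lemmas after Perturbation

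A *perturbed pass* $h'$ starts from an arbitrary vector $h_0'$ and uses weights $W_l+U_l$. Both may depend on the entire initialization. We write $D_l'$, $Z_l'$ and $\mathcal J'_{a,b}$ for its gates, its branch Jacobians, and the maps (6) built from them.

**Blocks.** Let $\theta=c_0\Lambda^{-4}$, with $c_0$ a small constant. Partition the layers into blocks $(a,b]$ such that $\tau^2(b-a)\ge\theta t_a/8$, and either $\tau^2(b-a)\le\theta t_a$ or $b=a+1$. To do so, choose the lengths $\max\{1,\lfloor\theta t_a/\tau^2\rfloor\}$ greedily, and even out the last two if the last is too short. There are $R\lesssim\Lambda/\theta$ blocks, and $t_b\le2t_a$ on each.

The *dyadic intervals* of level $r$ in a block have endpoints $a+\lfloor j2^{-r}(b-a)\rfloor$, $0\le j\le2^r$, for $0\le r\le\lceil\log_2(b-a)\rceil$. They form a binary tree with $O(\Lambda)$ levels whose leaves have length at most one. For dyadic intervals, $J\subseteq I$ means that $J$ is $I$ or a descendant of $I$. For any sequence $X_l$, write $X_I=\sum_{l\in I}X_l$.

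Except with probability $e^{-cm}$, the following two bounds hold on the event (4). First, for every interval $I$ inside a block $(a,b]$,
$$\|W_I\|+\|\xi_I\|\lesssim\sqrt{|I|},\qquad\|Z_I\|\lesssim\tau\sqrt{|I|/t_a}.\tag{10}$$
Second, take a block with at least two layers and any set $\mathcal A$ of pairs $(k,I)$, where $k$ is a neuron and $I$ has level $r$. Let $Z^{\mathrm{col}}_{\mathcal A}$ collect the $k$-th columns of the $Z_I$ over these pairs, and let $Z^{\mathrm{row}}_{\mathcal A}$ collect the $k$-th rows. Then
$$\|Z^{\mathrm{col}}_{\mathcal A}\|^2+\|Z^{\mathrm{row}}_{\mathcal A}\|^2\lesssim\theta2^{-r}\big(1+\Lambda|\mathcal A|/m\big).\tag{11}$$
To see (11), condition on $\mathcal F$. By (2), each bilinear form of either matrix on unit vectors is centered Gaussian with variance $O(\theta2^{-r}/m)$. Nets of total size $9^{m+|\mathcal A|}$ give (11) with failure probability $e^{-2m-3\Lambda|\mathcal A|}$. The sum over $\mathcal A$ is at most $e^{-2m}(1+e^{-3\Lambda})^{2mL}\le e^{-m}$. The same net argument gives (10).

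Lemmas 5–7 are deterministic, given (4), (10) and (11).

**Path norms.** For a path $v=(v_a,\dots,v_b)$ and $I=(I^-,I^+]$, put $\Delta_Iv=v_{I^+}-v_{I^-}$ and
$$\langle v\rangle^2=\max_r\sum_{I\text{ of level }r}\|\Delta_Iv\|^2,\qquad\|v\|_*=\max_l\|v_l\|+\langle v\rangle .$$
For a sequence $X_l$ of coefficient matrices, $\langle X\rangle$ refers to its path of partial sums. We write $\int Xv$ for the path $l\mapsto\sum_{a<j\le l}X_jv_{j-1}$.

For a scalar path, $[v]_I^2$ is the largest sum of squared increments over disjoint subintervals of $I$. For a vector path, it is the sum of this quantity over the coordinates. We omit $I$ when it is the whole block. Clearly $\langle v\rangle\le[v]$, and $[v]_I^2$ is superadditive in $I$. Every interval is a disjoint union of $O(\Lambda)$ dyadic ones, so for dyadic $I$,
$$[v]_I^2\lesssim\Lambda\sum_{J\subseteq I}\|\Delta_Jv\|^2,\qquad\text{and hence}\qquad[v]\lesssim\Lambda\langle v\rangle.\tag{12}$$

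**Lemma 5.**

*(a) For vector or matrix paths $v$, $\langle\int Xv\rangle\lesssim\Lambda\langle X\rangle\|v\|_*$.*

*(b) Let $v_l=\tilde D_l(v_{l-1}+X_lv_{l-1}+Y_l-Y_{l-1})$, with arbitrary diagonal matrices $0\preceq\tilde D_l\preceq I$. Suppose $\langle X\rangle\lesssim\sqrt\theta$, or that the block is a single layer and $\|X_b\|\lesssim1$. Then*
$$\|v\|_*+[v]\lesssim\|v_a\|+\Lambda\langle Y\rangle .$$

*Proof.* (a) Let $J'$ and $J''$ be the left and right children of $J$. Refining one level at a time gives
$$\Delta_I{\textstyle\int}Xv=X_Iv_{I^-}+\sum_{J\subseteq I,\ J\text{ not a leaf}}X_{J''}\,\Delta_{J'}v.\tag{13}$$
By Cauchy–Schwarz, the $J$ of one level contribute a squared norm of at most $\langle X\rangle^2\sum_J\|\Delta_{J'}v\|^2$. Summed over the $I$ of one level, this is at most $\langle X\rangle^2\langle v\rangle^2$. The first term contributes at most $\langle X\rangle^2\max\|v_l\|^2$. Apply the triangle inequality over the $O(\Lambda)$ levels.

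(b) First let $X=0$. The path is affine in each gate separately, so by convexity we may assume that the gates are $0$ or $1$. Shift $Y$ so that $Y_a=v_a$. Each coordinate of $v_l$ is then that coordinate of $Y_l$ minus its value at the most recent closing time, or minus zero if there is none. These times are nondecreasing in $l$. Hence $[v]\lesssim\|v_a\|+[Y]$, and (12) gives the claim.

In general, apply this case to $Y+\int Xv$. By (a), the extra term is $O(\Lambda^2\sqrt\theta)\|v\|_*$, which is absorbed because $c_0$ is small. The single-layer case is immediate. ∎

**Lemma 6.** *Suppose $\|U\|_F\le\omega$ and $\|h_a'-h_a\|\le\omega\sqrt{t_a}$ at the start of a block, where $\omega\le\theta$. On this block, put*
$$\bar h=h'-h,\qquad Y_l=\tau\sum_{a<j\le l}\big((W_j+U_j)N(h'_{j-1})-\xi_j\big).$$
*Then $\|\bar h\|_*+[\bar h]+[Y]\lesssim\Lambda\omega\sqrt{t_a}$ and $\langle Z'-Z\rangle\lesssim\omega$.*

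*Proof.* A single layer is immediate. Otherwise divide $h$, $h'$ and $\tau$ by $\sqrt{t_a}$, which leaves $Z$ and $Z'$ unchanged. Then $\|\Pi h_l\|\ge2c$ for some constant $c$. Also $\langle\tau W\rangle\lesssim\sqrt\theta$ by (10), $\tau\sum\|U_l\|\le\omega$ by Cauchy–Schwarz, and $\langle h\rangle\lesssim1$ by Lemma 5(b).

Temporarily replace $N(h)$ by $\psi(\|\Pi h\|^2)\Pi h$, where $\psi$ is smooth and $\psi(s)=s^{-1/2}$ for $s\ge c^2$. This map and its first three derivatives are bounded independently of $m$.

Any map $\Phi$ with bounded first and second derivatives satisfies
$$\|\Delta_I(\Phi(h')-\Phi(h))\|\lesssim\|\Delta_I\bar h\|+\|\Delta_Ih\|\,\|\bar h_{I^-}\|.$$
Hence $\|\Phi(h')-\Phi(h)\|_*\lesssim\|\bar h\|_*$. With $\Phi=N$, Lemma 5(a) gives $\langle Y\rangle\lesssim\Lambda\sqrt\theta\|\bar h\|_*+\omega$.

Since $\phi$ is monotone and $1$-Lipschitz, $\bar h_l=\tilde D_l(\bar h_{l-1}+Y_l-Y_{l-1})$ for some gates in $[0,1]$. Lemma 5(b) gives $\|\bar h\|_*+[\bar h]\lesssim\omega+\Lambda\langle Y\rangle$. Combining the two bounds yields $\langle Y\rangle\lesssim\omega$, and the first claim follows. As $\Lambda\omega$ is small, the replacement of $N$ had no effect on $h'$.

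Finally, take $\Phi=\nabla N$. Lemma 5(a) gives $\langle Z'-Z\rangle\lesssim\Lambda\sqrt\theta\cdot\Lambda\omega+\omega\lesssim\omega$. ∎

Let $M$ be a power of four. In a block with at least $M$ layers, the *cells* are the $M$ dyadic intervals of level $\log_2M$. In a shorter block, they are the single layers. The *signature* of a pattern is the set of pairs $(k,Q)$ such that neuron $k$ closes somewhere in cell $Q$. The next lemma says that the signature almost determines the Jacobian.

**Lemma 7.** *Suppose two patterns have the same signature $\mathcal A$ on a block, and $|\mathcal A|\lesssim m\sqrt M$. Let $v$ and $\tilde v$ solve (6) for these patterns with the same inputs, where $\|v_a\|^2+(b-a)\sum\|w_l\|^2\le1$. Then $\|v_b-\tilde v_b\|\lesssim\Lambda^2M^{-1/4}$.*

The proof is in Appendix A. We can now pass from fixed patterns to all nearby passes.

**Lemma 8.** *There are constants $C_0$ and $C_1\ge C_0+1$ with the following property. Let $0<\varepsilon\le1/2$, $\omega=(\varepsilon/\Lambda)^{C_1}$ and $m\ge(\Lambda/\varepsilon)^C$. With probability at least $1-e^{-\sqrt m}$, for all block endpoints $a<b$ and all perturbed passes satisfying*
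$$\|U\|_F\le\omega,\qquad\|h_j'-h_j\|\le\omega\sqrt{t_j}\ \text{ at every block endpoint }j\in[a,b),\tag{14}$$
*we have*

*(a) $\|\mathcal J'_{a,b}\|\le\Lambda^{C_0}t_b^{\gamma/2}$;*

*(b) if $b=L$, then $\|\hat u^T(\mathcal J'_{a,L}-\mathcal J_{a,L})\|\le\varepsilon T^{\gamma/2}$.*

*Proof.* We choose $\varepsilon_1,1/M,\sigma,z,\omega$ in this order. Each will be at least a fixed power of $\varepsilon/\Lambda$. Take $\varepsilon_1=c(\varepsilon/\Lambda)^4$ and put $K_1=C\varepsilon_1^{-1}\sqrt\Lambda$. Choose $M$ so that $RK_1^2\Lambda^2M^{-1/4}\le c\varepsilon$.

*Step 1: a small family of patterns.* Let $\mathcal D$ consist of the patterns obtained from $D$ as follows. Select at most $\sigma m$ neurons, and give them new gates that can be closed only at right endpoints of cells. This family is $\mathcal F$-measurable, and
$$\log|\mathcal D|\le\sigma m\big(\log(e/\sigma)+RM\big).$$
Choose $\sigma\le\min\{\varepsilon_1,1/M\}$ so that this is a small multiple of $\varepsilon_1^2m$. By a union bound, Lemma 4 holds for all of $\mathcal D$.

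*Step 2: few neurons change their signature.* By Lemma 2(b) and Hoeffding's inequality, the signature of $D$ has $O(m\sqrt M)$ elements in each block.

We now measure margins in the scale of $h$. Call a neuron *fragile* if its margin on some cell $Q$ has absolute value at most $z\tau\sqrt{|Q|/m}$. By Lemma 2(a), this has probability $O(RM\sqrt z)$. With $z=(c\sigma/(RM))^2$, Hoeffding's inequality shows that at most $\sigma m/2$ neurons are fragile.

All events used so far fail with total probability at most $L^{O(1)}\exp(-m(\varepsilon/\Lambda)^{O(1)})\le\frac12e^{-\sqrt m}$. The rest of the proof is deterministic.

Consider a pass satisfying (14), and a block inside $(a,b]$ that starts at $j$. In the notation of Lemma 6, the margins of neuron $k$ in this block move by at most $\beta_k=\max_l|(\bar h_l)_k|+[Y_k]$, where $Y_k$ is the $k$-th coordinate path. That lemma gives $\sum_k\beta_k^2\lesssim\Lambda^2\omega^2t_j$.

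Every cell of the block has $\tau^2|Q|\gtrsim\theta t_j/M$. So a neuron that is not fragile can change its signature there only if $\beta_k^2\gtrsim z^2\theta t_j/(Mm)$. Over all blocks, the number of such neurons is
$$O\big(R\Lambda^2\omega^2Mm/(z^2\theta)\big)\le\sigma m/2$$
for small $\omega$. Hence some $\tilde D\in\mathcal D$ has the same signature as $D'$ on $(a,b]$. This signature has $O(m\sqrt M)$ elements per block, because $\sigma\le1/M$.

*Step 3: one block.* Take inputs normalized as in Lemma 7. By Lemmas 5(b) and 6, the solution $v'$ for $(D',Z')$ has $\|v'\|_*\lesssim\Lambda$. Its difference from the solution for $(D',Z)$ is driven by $\int(Z'-Z)v'$, so it is $O(\Lambda^3\omega)$ by Lemma 5. By Lemma 7, the block maps of $(D',Z')$ and $(\tilde D,Z)$ therefore differ by $O(\varepsilon_2)$, where
$$\varepsilon_2=\Lambda^2M^{-1/4}+\Lambda^3\omega .$$
For small $\omega$ we have $RK_1^2\varepsilon_2\le2c\varepsilon$.

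*Step 4: all blocks.* Let $\|(v,w)\|\le1$, and let $v'$ and $\tilde v$ be the solutions on $(a,b]$ for $(D',Z')$ and $(\tilde D,Z)$. Put $X=\max_jt_j^{-\gamma/2}\|v_j'\|$, where $j$ runs over block endpoints.

On the block starting at $j$, its length times $\sum\|w_l\|^2$ is $O(t_j^\gamma)$. So this block creates an error of norm $O(\varepsilon_2(1+X)t_j^{\gamma/2})$. Propagating these errors by $\tilde{\mathcal J}$ and using Lemma 4(a), we get
$$t_j^{-\gamma/2}\|v'_j-\tilde v_j\|\lesssim RK_1\varepsilon_2(1+X)$$
at every endpoint. It follows that $X\lesssim K_1$ and $\|\mathcal J'_{a,b}-\tilde{\mathcal J}_{a,b}\|\le\frac\varepsilon2t_b^{\gamma/2}$. Together with Lemma 4(b), this proves (b).

For (a), also run the argument with $\varepsilon=1/2$, for which $K_1\le\Lambda^{O(1)}$. ∎

**Lemma 9.** *Put $C_2=C_0+2C_1$, and let $\mathcal B$ be the set of passes with $\|h_0'-h_0\|+\|U\|_F\le\Lambda^{-C_2}/\sqrt\Gamma$. On the event of Lemma 8 for $\varepsilon=1/2$, any two passes in $\mathcal B$ satisfy, at every block endpoint $b$,*
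$$\frac{\|h_b'-h_b''\|}{\sqrt{t_b}}\le\Lambda^{C_0}\Big(t_b^{(\gamma-1)/2}\|h_0'-h_0''\|+\sqrt\Gamma\,\|U'-U''\|_F\Big).$$

*Proof.* We use induction on $b$. The claim at earlier endpoints, applied against the unperturbed pass, shows that every pass in $\mathcal B$ satisfies (14) on $[0,b)$. By Lemma 6, the normalizing denominators are bounded below up to layer $b$.

So the hidden states are Lipschitz along the segment joining $(h_0'',U'')$ to $(h_0',U')$. A Lipschitz function has derivative zero almost everywhere on its zero set, so back-propagation gives the derivative along the segment almost everywhere. This derivative is the map (6) of the intermediate pass $h^s$, applied to
$$v=h_0'-h_0'',\qquad w_l=\tau(U_l'-U_l'')N(h^s_{l-1}).$$
These inputs satisfy $\|(v,w)\|\le\|v\|+\max\{1,t_b^{(1-\gamma)/2}\}\|U'-U''\|_F$. Apply Lemma 8(a) and integrate. ∎

### 4.3 Proofs of Theorems

**Proof of Theorem 3 (Gradient Bounds).** Back-propagation gives
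$$\nabla_{W_l}e^Tf=\tau\|u\|\,y_lN(h_{l-1})^T.\tag{15}$$
For fixed $e$, the claim follows from (5) and Lemma 4(c) with $\varepsilon_1=c/\Lambda$. The gradient is linear in $e$. A union bound over a sufficiently fine net of size $C^d$ extends first the upper bound, and then the lower bound, to all $e$. ∎

**Proof of Theorem 4 (Gradient Stability).** Suppose a pass satisfies (14) with $b=L$. Take a direction $V=(V_l)_{l>a}$ with $\|V\|_F=1$. The back-propagated derivative of $e^Tf$ in this direction is $u'^T\mathcal J'_{a,L}(0,w')$, where
$$u'=\nabla N(h'_L)^TB^Te,\qquad w_l'=\tau V_lN(h'_{l-1}).$$
We have $\|u'\|\lesssim\sqrt{m/T}$ and $\|(0,w')\|\le\max\{1,T^{(1-\gamma)/2}\}$. The product of these two bounds with $T^{\gamma/2}$ is $\sqrt{m\Gamma}$.

By Lemma 6, $u'$ and $w'$ differ from their unperturbed values by $O(\Lambda\omega)$ times the same bounds. Lemma 8 now gives
$$\Big(\sum_{l>a}\big\|\nabla_{W_l}e^Tf'-\nabla_{W_l}e^Tf\big\|_F^2\Big)^{1/2}\lesssim(\varepsilon+\Lambda^{C_0+1}\omega)\sqrt{m\Gamma}\lesssim\varepsilon\sqrt{m\Gamma},\tag{16}$$
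where $f'$ is the output of the perturbed pass. By Lemma 9, every $W$ in the stated ball satisfies (14) with $a=0$. Dividing $\varepsilon$ by a constant finishes the proof. ∎

Theorems 1 and 2 are proved in Appendices B and C.

## 5 Conclusion

Layer normalization removes the need for a small $\tau$. The unscaled ResNet trains at a depth-independent rate and polylogarithmic width, provided the learning rate follows the exponent in (1). When ReLU follows the addition, this depends on subtracting the mean, and $1-\sqrt{1-\pi/4}$ is the exact threshold for the fraction subtracted.

Our analysis stays near initialization, and we have not optimized the exponent in the width. Theorem 2(b) does not cover learning rates above $1.9/\|K\|$. Batch normalization, the variant named by Zhang et al. [2019], remains open, because it couples the samples and destroys the decomposition (2).

## A Proof of Lemma 7

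If the block has fewer than $M$ layers, the two patterns coincide. Otherwise let $Y$ be $\int Zv$ plus the partial sums of $w$. Lemma 5 gives $\|v\|_*+[v]\lesssim\Lambda$ and $\langle Y\rangle\lesssim1$.

Feed the same $Y$ through the pattern $\tilde D$ of $\tilde v$:
$$\hat v_a=v_a,\qquad\hat v_l=\tilde D_l(\hat v_{l-1}+Y_l-Y_{l-1}).$$
Put $\chi=v-\hat v$, so that $[\chi]\lesssim\Lambda$. The path $\hat v-\tilde v$ starts at zero and solves (6) with forcing $Z_l\chi_{l-1}$. By Lemma 5(b),
$$\|v_b-\tilde v_b\|\lesssim\|\chi_b\|+\Lambda\big\langle{\textstyle\int}Z\chi\big\rangle.\tag{17}$$
Below, a subscript $k$ denotes a coordinate path. Define $\beta^2=\sum_{(k,Q)\in\mathcal A}[Y_k]_Q^2$.

*Step 1: $\beta\lesssim\Lambda M^{-1/4}$.* For $2^r\ge M$, let $\mathcal A_r$ be the set of pairs $(k,I)$ with $I$ of level $r$ and $I\subseteq Q$ for some $(k,Q)\in\mathcal A$. Then $|\mathcal A_r|\lesssim m2^rM^{-1/2}$. By (12), it suffices to prove, for each such $r$,
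$$\sum_{(k,I)\in\mathcal A_r}|\Delta_IY_k|^2\lesssim M^{-1/2}.$$
Let $P$ run over the $\sqrt M$ dyadic intervals of level $\frac12\log_2M$. For $I\subseteq P$,
$$\Delta_IY=Z_Iv_{P^-}+\Delta_I{\textstyle\int}Z(v-v_{P^-})+w_I .$$

For the first term, apply the row bound in (11) separately for each $P$. The total contribution is at most
$$C\theta2^{-r}\big(\sqrt M+\Lambda|\mathcal A_r|/m\big)\max_l\|v_l\|^2\lesssim\theta\Lambda^3M^{-1/2}.$$
By (10) and (13), the second term has norm $O(\Lambda\sqrt{\theta2^{-r}}\,[v]_P)$. Each $P$ contains $2^r/\sqrt M$ intervals $I$, so its total contribution is at most
$$C\Lambda^2\theta M^{-1/2}\sum_P[v]_P^2\lesssim\theta\Lambda^4M^{-1/2}.$$
The third term contributes at most $2/M$, by Cauchy–Schwarz. Since $\theta\Lambda^4\le1$, Step 1 follows.

*Step 2: $\chi$ is small at cell endpoints.* If $(k,Q)\notin\mathcal A$, neither pattern closes neuron $k$ in $Q$, so $\chi_k$ is constant on $Q$. If $(k,Q)\in\mathcal A$, both patterns close it. At the right endpoint of $Q$, the value $\chi_k$ is then the increment of $Y_k$ between the two last closing times. Its absolute value is at most $[Y_k]_Q$.

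Since $\chi_a=0$, we obtain
$$\|\chi_l\|\le\beta\ \text{ at cell endpoints},\qquad\sum_{I\text{ of level }r}\|\Delta_I\chi\|^2\le4\beta^2\ \text{ for }2^r\le M.\tag{18}$$
The second bound holds because the value set in any one cell enters at most two nonzero increments of a given level.

*Step 3: $\langle\int Z\chi\rangle\lesssim\Lambda M^{-1/4}$.* Apply (13) to all $I$ of a level $r$. We bound the sum over $I$ of the squared norm of each part.

The leading terms $Z_I\chi_{I^-}$ contribute $O(\theta)$ times the average of $\|\chi_{I^-}\|^2$. If $2^r\le M$, this average is at most $\beta^2$. Otherwise $\|\chi_{I^-}\|\le\beta+[\chi]_Q$ for $I\subseteq Q$, so the average is $O(\beta^2+[\chi]^2/M)$.

Next consider the terms whose children $J',J''$ have level $r'$. If $2^{r'}\le M$, Cauchy–Schwarz and (18) bound their contribution by $O(\theta\beta^2)$. If $2^{r'}>M$, the coefficients $(\Delta_{J'}\chi)_k$ vanish outside $\mathcal A_{r'}$. The column bound in (11) then bounds their contribution by
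$$C\theta2^{-r'}\big(1+\Lambda|\mathcal A_{r'}|/m\big)\langle\chi\rangle^2\lesssim\theta\Lambda^3M^{-1/2}.$$

By Step 1, each of these $O(\Lambda)$ contributions is $O(M^{-1/2})$. The triangle inequality proves Step 3. Substituting the three steps into (17) proves the lemma. ∎

## B Proof of Theorem 1

Here $\Gamma=T^{\gamma-1}$. Write $h_{i,l}$ for the hidden state of input $x_i$ at initialization.

*Early features are well separated.* Let $c_k$ be the normalized Hermite coefficients of $\phi$. They satisfy $c_k^2\asymp k^{-5/2}$ for even $k\ge2$. By Bernstein's inequality, with probability $1-e^{-\sqrt m}$, every $\langle\Pi h_{i,0},\Pi h_{j,0}\rangle$ is within $c\lambda/n$ of
$$(1-\alpha)^2c_0^2+\sum_{k\ge1}c_k^2\langle x_i,x_j\rangle^k .$$
Each term defines a positive semidefinite matrix. By Assumption 1, $|\langle x_i,x_j\rangle|\le1-\delta^2/2$ for $i\neq j$. So for $k\ge2\delta^{-2}\log(2n)$, Gershgorin's theorem gives $(\langle x_i,x_j\rangle^k)_{ij}\succeq I/2$. Summing over these $k$, and using $\|\Pi h_{i,0}\|\asymp1$, we find that the Gram matrix of the $N(h_{i,0})$ has smallest eigenvalue $\gtrsim\lambda$.

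By (4), the matrix with columns $N(h_{i,l})$ is within $O(\tau\sqrt{nl})$ of its value at $l=0$. So the same eigenvalue bound holds for all $l<l_0:=\lceil c\lambda/(n\tau^2)\rceil$. Note that $l_0\le L$ and $t_{l_0}\le3$.

*The spectrum of $K$.* Let $r=(r_1,\dots,r_n)\in\mathbb R^{nd}$. By the rank-one form (15) and Theorem 3,
$$r^TKr\gtrsim\lambda\sum_{l\le l_0}\sum_i\|\nabla_{W_l}r_i^Tf(x_i)\|_F^2\gtrsim\lambda\,l_0\tau^2m\Gamma\|r\|^2\gtrsim\rho\,nm\Gamma\|r\|^2 .$$
Theorem 3 also gives $\|K\|\lesssim nm\Gamma\sum_l\tau^2t_l^{-\gamma}$, and this sum is $O(1)$ for $\gamma>1$. Hence
$$\mu_-I\preceq K\preceq\mu_+I,\qquad\mu_-=c\rho nm\Gamma,\quad\mu_+=Cnm\Gamma .$$

*Convergence.* Apply Theorem 4 to all inputs and output coordinates, with $\varepsilon=c\rho/\sqrt d$. On its ball,
$$\|J(W)-J(W^{(0)})\|\le\mu_-/(6\sqrt{\mu_+}).$$
Take $\eta=1/\mu_+$, and let $r^{(j)}$ be the residual vector. Each initial output is standard Gaussian, so $\|r^{(0)}\|\lesssim\sqrt{nd}\log m$ with the stated probability.

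If $W^{(j)}$ is in the ball, the next step has length at most $2\|r^{(j)}\|/\sqrt{\mu_+}$. If $W^{(j+1)}$ is also in the ball, we integrate along the step as in Lemma 9 and get
$$r^{(j+1)}=\big(I-\eta\bar JJ(W^{(j)})^T\big)r^{(j)},$$
where $\bar J$ is the average of $J$ over the step. Since $\|\bar JJ(W^{(j)})^T-K\|\le\mu_-/2$,
$$\|r^{(j+1)}\|\le\Big(1-\frac{\mu_-}{2\mu_+}\Big)\|r^{(j)}\| .$$
So, as long as the earlier iterates lie in the ball, the total length travelled up to and including the next step is at most
$$\frac{4\sqrt{\mu_+}\,\|r^{(0)}\|}{\mu_-}\lesssim\frac{\sqrt d\log m}{\rho\sqrt{m\Gamma}} .$$
For $m\ge(nd\Lambda/\delta)^C$, this is smaller than the radius $(\varepsilon/\Lambda)^{O(1)}/\sqrt\Gamma$. By induction all iterates stay in the ball, and the theorem follows.

For $\gamma=1$ we have $\sum_l\tau^2/t_l\le\log T$. The same proof applies with $\mu_+$ multiplied by $\log T$ and $\varepsilon$ divided by $\Lambda$. ∎

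## C Proof of Theorem 2

Here $\gamma<1$ and $\Gamma=1$.

(a) With high probability, $A$ has norm at most two on the span of $x_1$ and $x_2$. Place $O(\Lambda^{C_2})$ equally spaced points on the quarter circle joining them, so that consecutive values of $\phi(Ax)$ differ by at most $\frac12\Lambda^{-C_2}$. Apply Lemma 9 with each point as the reference input, and add the resulting bounds. For all $W$ with $\|W-W^{(0)}\|_F\le\frac12\Lambda^{-C_2}$ and all block endpoints $b$, this gives
$$\|h_b(x_1;W)-h_b(x_2;W)\|\lesssim\Lambda^{C_0}t_b^{\gamma/2}.\tag{19}$$
At $b=L$ the normalizing denominators are of order $\sqrt T$, and $\|B\|\lesssim\sqrt m$. This proves (a).

(b) Put $\varepsilon=\Lambda\min\{m,T\}^{-1/q}$, where $q$ is a large constant. We may assume that $\varepsilon$ is smaller than any required constant, since otherwise the stated range of $j$ is empty. Thus $m,T\ge(\Lambda/\varepsilon)^q$. Let $g=\nabla f(x_1;W^{(0)})$. By Theorem 3, $\|g\|_F^2\asymp m$.

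We claim that, on the ball $\|W-W^{(0)}\|_F\le m^{-1/4}$,
$$\|\nabla f(x_i;W)-g\|_F\lesssim\varepsilon\|g\|_F,\qquad i=1,2.\tag{20}$$
Let $a$ be the first block endpoint with $t_a\ge\sqrt T$, so that $t_a\le2\sqrt T$. Regard the passes of both inputs under $W$ as perturbations of the initial pass of $x_1$. By Lemma 9 and (19), at each endpoint $b\ge a$ they are within
$$C\Lambda^{C_0}\big(m^{-1/4}+T^{(\gamma-1)/4}\big)\sqrt{t_b}$$
of that pass. For large $q$ this implies (14). So (16) proves (20) for the components $l>a$.

A unit direction supported on the layers $l\le a$ has $\|(0,w')\|\le t_a^{(1-\gamma)/2}$. Apply Lemma 8(a) on $(0,L]$, with each input as its own reference. It bounds the components $l\le a$ of each gradient, including $g$, by
$$C\sqrt{m/T}\,\Lambda^{C_0}T^{\gamma/2}\,T^{(1-\gamma)/4}=C\Lambda^{C_0}T^{(\gamma-1)/4}\sqrt m\lesssim\varepsilon\sqrt m .$$
This proves (20).

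At iteration $j$, put
$$f_j^+=\tfrac12\big(f(x_1)+f(x_2)\big),\qquad f_j^-=\tfrac12\big(f(x_1)-f(x_2)\big).$$
Then $F=(f_j^+)^2+(1-f_j^-)^2$. Given $A$ and $W^{(0)}$, both $f_0^+$ and $f_0^-$ are centered Gaussians. Their standard deviations are at most $1$ and, by (19), $O(\varepsilon)$. So $|f_0^+|\le4$ and $|f_0^-|\le1/8$, together with all the earlier events, hold with probability at least $0.99$.

Let $\beta=2\eta\|g\|_F^2$. By (20), $\|K\|=2\|g\|_F^2(1+O(\varepsilon))$, so $\beta\le1.95$. Suppose that the iterates so far lie in the ball and satisfy $|f_j^+|\le5$ and $|f_j^-|\le1/4$. Then (20) shows that $\nabla F$ is within $O(\varepsilon\|g\|_F)$ of $2f_j^+g$. Integrating along each step that stays in the ball gives
$$f_{j+1}^+=(1-\beta)f_j^++O(\beta\varepsilon),\qquad f_{j+1}^-=f_j^-+O(\beta\varepsilon).$$
Since $\beta/(1-|1-\beta|)=O(1)$, it follows that
$$|f_j^+|\le4|1-\beta|^j+O(\varepsilon),\qquad|f_j^-|\le\tfrac18+O(j\varepsilon).$$
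The length travelled, including the next step, is at most
$$\frac C{\|g\|_F}\sum_{i\le j}\beta\big(|f_i^+|+\varepsilon\big)\lesssim\frac{1+j\varepsilon}{\sqrt m}.$$
By induction, all three suppositions persist for $j\le c/\varepsilon$. Throughout this time, $F(W^{(j)})\ge(3/4)^2>1/2$. ∎
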